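# Covariance Estimation in Kullback–Leibler Loss: A General Reduction to Prediction and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixtures of densities satisfy Kullback–Leibler risk bounds that involve nothing but the entropy of the model. A mixture of Gaussians is not a covariance estimate, however, and the known fast rates for high-dimensional covariance estimation in this loss rely on eigenvalue conditions or special structure. We show that the gap between the two problems is at most two observations. For every predictive density based on $n$ observations, there is a covariance estimator based on $n+2$ observations whose risk is no larger at any covariance matrix, in any dimension. One additional observation is not enough. Consequences include an oracle inequality with leading constant one for arbitrary covariance matrices and fast rates for ill-conditioned graphical models with unknown graphs. The main tool is Yau's solution of the complex Monge–Ampère equation.

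## 1. Introduction

### 1.1 Overview

A centered Gaussian distribution can be learned in Kullback–Leibler loss in two senses. In *prediction*, or improper learning, the output can be any distribution. In *estimation*, the output must be a covariance matrix, and the loss is then one half of Stein's loss for the precision matrix. Estimation is what is needed for whitening, discriminant analysis, and linear forecasting.

Prediction has a general theory. For example, a class of $N$ distributions can be learned from $n$ observations with risk at most $(\log N)/n$, whatever the distributions are. Our question is whether estimation obeys the same bounds.

If the entropy of the class is much smaller than $n$, one can pass through the Hellinger distance, which is locally equivalent to the Kullback–Leibler loss for Gaussians. High-dimensional models fall outside this regime. A graphical model with $p>n$ variables has more parameters than observations, and its total loss is large even when the loss per variable is small. The Hellinger distance is then uninformative, and a single direction with underestimated variance can dominate the loss. Indeed, every method that selects one of $N$ candidate matrices can have a risk that is exponential in $(\log N)/n$.

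We show that the answer is nevertheless affirmative, with no loss in the constants. Section 2 states the reduction, Section 3 applies it to three types of models, and Section 4 describes its limitations. Appendices A and B contain the proofs, and Appendix C collects notation and the results that we quote.

### 1.2 Related Literature

The comparison of plug-in and predictive densities goes back to Aitchison (1975). Risk bounds for mixtures were developed by Barron (1987), Yang & Barron (1999), Yang (2000), and Catoni (2004). For estimators inside a model, the general bounds concern Hellinger or Rényi divergences (Zhang, 2006), and converting them to Kullback–Leibler loss requires control of likelihood ratios (Wong & Shen, 1995). Le Priol et al. (2021) discuss how little is known about the finite-sample Kullback–Leibler risk of plug-in estimators.

For a Gaussian *mean* with known covariance, prediction and estimation are linked by an integral identity (Guo et al., 2005; George et al., 2006). This is the closest analog of our result. It is based on the heat equation, and we know of no counterpart for covariance matrices.

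For precision matrices with $s$ non-zero off-diagonal pairs, Rothman et al. (2008) obtain the rate $(p+s)\log p/n$ in squared Frobenius norm, and Cai et al. (2016) obtain minimax rates for a family of losses that includes Stein's. Both papers assume a bounded spectrum. So do van de Geer & Bühlmann (2013) for Bayesian networks with unknown graph; known graphs are treated by Bhattacharyya et al. (2022).

Two results dispense with eigenvalue conditions. Devroye et al. (2020) bound the minimax risk in total variation, which is informative when $n\gtrsim(p+s)\log p$ if the graph is unknown. Zhuang & Lederer (2018) bound the Kullback–Leibler loss of the graphical lasso by a multiple of $\max_i\Sigma_{ii}\,\|\Sigma^{-1}\|_1\sqrt{\log p/n}$, where $\|\cdot\|_1$ is the entrywise norm. This bound decays like $n^{-1/2}$ and can grow linearly in the condition number.

### 1.3 Our Contribution

We make two contributions. Theorem 1 turns any prediction rule into a covariance estimator of no larger risk, and Theorem 2 extends this to unknown means up to a constant factor. We then derive guarantees for graphical models with unknown graphs. For sparse precision matrices, the dependence on the condition number becomes logarithmic, and we show that the logarithm is necessary. For Bayesian networks, the condition number disappears.

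## 2. General Theory

Let $X_1,X_2,\dots$ be independent with distribution $P_\Sigma:=\mathcal N(0,\Sigma)$, where $\Sigma$ belongs to the set $\mathcal S$ of positive definite $p\times p$ matrices. We write $K(P,Q):=\int\log(dP/dQ)\,dP$, and $P^k$ for the $k$-fold product of $P$. An *estimator* is a measurable function of the data with values in $\mathcal S$. Its loss is

$$
L(\Sigma,\widehat\Sigma):=K(P_\Sigma,P_{\widehat\Sigma})=\tfrac12\big(\operatorname{tr}(\widehat\Sigma^{-1}\Sigma)-\log\det(\widehat\Sigma^{-1}\Sigma)-p\big).
$$

A *prediction rule for $k$ observations* is a Markov kernel $\widehat Q$ that assigns to $X_1,\dots,X_n$ a distribution on $(\mathbb R^p)^k$. We allow $n=0$, in which case $\widehat Q$ is a fixed distribution.

**Theorem 1 (reduction to prediction).** *Let $n\ge0$, let $k\ge2$ be even, and let $\widehat Q$ be a prediction rule for $k$ observations based on $X_1,\dots,X_n$. There is an estimator $\widehat\Sigma$ based on $X_1,\dots,X_{n+k}$ such that*

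$$
\mathbb E_\Sigma L(\Sigma,\widehat\Sigma)\le\frac1k\,\mathbb E_\Sigma K(P_\Sigma^k,\widehat Q)\qquad\text{for all }\Sigma\in\mathcal S .
$$

The estimator depends only on $\widehat Q$, and the bound holds at all matrices simultaneously. We record two consequences.

For $\mathcal C\subset\mathcal S$, let $R^{\rm est}_n(\mathcal C)$ be the minimax risk over $\mathcal C$ among estimators based on $n$ observations. Let $R^{\rm pred}_n(\mathcal C)$ be the corresponding risk among prediction rules for one observation. Taking $k=2$ and $\widehat Q=\widehat P^2$ in Theorem 1 gives the following.

**Corollary 1 (two additional observations).** *For every prediction rule $\widehat P$ for one observation based on $n$ observations, there is an estimator based on $n+2$ observations with $\mathbb E_\Sigma L(\Sigma,\widehat\Sigma)\le\mathbb E_\Sigma K(P_\Sigma,\widehat P)$ for all $\Sigma$. In particular, every class $\mathcal C\subset\mathcal S$ satisfies*

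$$
R^{\rm est}_{n+2}(\mathcal C)\le R^{\rm pred}_n(\mathcal C)\le R^{\rm est}_n(\mathcal C).
$$

Next, consider countably many estimators $\widehat\Sigma_j$ based on $X_1,\dots,X_n$, and weights $w_j>0$ with $\sum_jw_j\le1$. The mixture $\widehat Q\propto\sum_jw_jP^k_{\widehat\Sigma_j}$ is at least $w_jP^k_{\widehat\Sigma_j}$ for every $j$. Hence $K(P_\Sigma^k,\widehat Q)\le kL(\Sigma,\widehat\Sigma_j)+\log(1/w_j)$, and Theorem 1 gives the following.

**Corollary 2 (oracle inequality).** *For every even $k\ge2$, there is an estimator based on $n+k$ observations such that*

$$
\mathbb E_\Sigma L(\Sigma,\widehat\Sigma)\le\mathbb E_\Sigma\inf_j\Big\{L(\Sigma,\widehat\Sigma_j)+\frac{\log(1/w_j)}{k}\Big\}\qquad\text{for all }\Sigma\in\mathcal S .
$$

Neither the number of additional observations nor the constant in Theorem 1 can be improved in general.

**Proposition 1 (optimality).** *Let $p=1$. Then $R^{\rm pred}_1(\mathcal S)<\infty$, whereas $R^{\rm est}_2(\mathcal S)=\infty$. Moreover, Theorem 1 becomes false if its right-hand side is multiplied by a constant smaller than one.*

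The core of Theorem 1 is an inequality for the posterior mean. If $\Sigma$ is drawn from a prior with finite support, then

$$
\mathbb E\log\det\mathbb E[\Sigma\mid X_1,X_2]-\mathbb E\log\det\Sigma\le I(\Sigma;X_1,X_2),\tag{1}
$$

where $I$ denotes mutual information. To prove it, we combine the two observations into one complex vector and use the complex Hessian of a potential as a trial precision matrix. The loss has a trace term and a determinant term. The trace term is controlled at every $\Sigma$ as soon as the potential grows like the logarithm of a homogeneous function. The determinant can then be prescribed by solving a Monge–Ampère equation.

Pairing a Monge–Ampère solution with a positive matrix field in this way is familiar from transport proofs of the isoperimetric inequality and from Serre (2018), who uses the real equation. The complex equation suits our problem because a complex Gaussian density is proportional to the determinant of its precision matrix rather than to the square root of it.

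The reduction extends to unknown means.

**Theorem 2 (unknown mean).** *Let the observations be independent with an arbitrary non-degenerate Gaussian distribution $P$. Let $k$ be a positive multiple of three, and let $\widehat Q$ be a prediction rule for $k$ observations based on $X_1,\dots,X_n$. There are estimators $\widehat\mu,\widehat\Sigma$ based on $X_1,\dots,X_{n+k}$ such that*

$$
\mathbb E_PK\big(P,\mathcal N(\widehat\mu,\widehat\Sigma)\big)\le\frac{24}k\,\mathbb E_PK(P^k,\widehat Q)\qquad\text{for all such }P.
$$

## 3. Examples

In this section, the data are centered, $n$ is the total sample size, and $C$ denotes an absolute constant.

### 3.1 Classes of Finite Entropy

Let $N(\varepsilon)$ be the smallest number of matrices $\Sigma_j\in\mathcal S$ such that $\min_jL(\Sigma,\Sigma_j)\le\varepsilon$ for all $\Sigma\in\mathcal C$. Corollary 2 with fixed candidates and uniform weights gives, for even $n$,

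$$
R^{\rm est}_n(\mathcal C)\le\inf_{\varepsilon\ge0}\Big\{\varepsilon+\frac{\log N(\varepsilon)}n\Big\}.\tag{2}
$$

This is the upper bound of Yang & Barron (1999), now attained by a covariance matrix. It is essential that this matrix is allowed to lie outside $\mathcal C$.

**Lemma 1 (failure of selection).** *For all $N\ge3$ and $n\ge1$, there is a class $\mathcal C$ of $N$ diagonal matrices such that every estimator with values in $\mathcal C$ has worst-case risk at least $\{(N/2)^{2/n}-2\}/4$.*

Thus, maximum likelihood over $\mathcal C$, with any penalty, can be exponentially worse than (2).

### 3.2 Sparse Precision and Covariance Matrices

Count the non-zero entries above the diagonal in $\Sigma^{-1}$ and in $\Sigma$, and let $s(\Sigma)$ be the smaller count. For a Gaussian graphical model, $s(\Sigma)$ is at most the number of edges. Let $\kappa(\Sigma)$ be the condition number of the correlation matrix.

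**Lemma 2 (sparse matrices).** *(i) For every $n\ge3$, there is an estimator such that*

$$
\mathbb E_\Sigma L(\Sigma,\widehat\Sigma)\le C\,\frac{\big(p+s(\Sigma)\big)\log\big(\kappa(\Sigma)\,pn\big)}{n}\qquad\text{for all }\Sigma\in\mathcal S .
$$

*(ii) Let $4n^2\le s\le np$ and $\kappa\ge2p^2$. Let $\mathcal C$ consist of all $\Sigma$ with $\kappa(\Sigma)\le\kappa$ whose inverse has at most $s$ non-zero entries above the diagonal. Then*

$$
R^{\rm est}_n(\mathcal C)\ge\frac{s}{32\,n}\log\frac{\kappa}{2p^2}.
$$

The estimator in (i) is not told the graph, the sparsity, the scales of the variables, or the condition number. It attains the fast rate $(p+s)\log p/n$ whenever $n$ and $\kappa$ are at most polynomial in $p$, with no restriction on the degrees of the graph.

The two parts together identify the minimax rate in an ill-conditioned, high-dimensional regime:

$$
R^{\rm est}_n(\mathcal C)\asymp\frac{s\log\kappa}{n}\qquad\text{if }n\ge3,\quad\max\{p,4n^2\}\le s\le np,\quad\kappa\ge4p^4 .
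$$

### 3.3 Bayesian Networks

For a directed acyclic graph $G$ on $p$ nodes, let $s_G$ be its number of edges. Let $\mathcal C_G$ be the set of covariance matrices whose Gaussian distributions factorize according to $G$.

**Lemma 3 (Bayesian networks).** *Let $n\ge8$ be a multiple of four. There is an estimator such that, for all $\Sigma\in\mathcal S$,*

$$
\mathbb E_\Sigma L(\Sigma,\widehat\Sigma)\le\min_G\Big\{\inf_{\Sigma'\in\mathcal C_G}L(\Sigma,\Sigma')+\frac{6p+4s_G\log(ep)}n\Big\},
$$

*where the minimum is over all directed acyclic graphs with at most $n/4-2$ parents per node.*

This bound involves no eigenvalues, and it does not require any of the networks to be correct. For example, an undirected model on an unknown graph of treewidth $w\ge1$ is a Bayesian network with at most $w$ parents per node. It can therefore be estimated with risk $Cpw\log(ep)/n$ once $n\ge4w+8$.

The restriction on the parents is necessary up to a constant factor. The networks in the proof of Lemma 2(ii) have at most $2n$ parents per node, and their minimax risk diverges as $\kappa\to\infty$.

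## 4. Discussion

For centered Gaussian data, requiring a Gaussian output costs at most two observations in Kullback–Leibler risk. Every bound on the expected loss of a mixture or a universal code is therefore also a bound for covariance estimation.

Our results are statistical. The estimators are obtained from posterior means by a minimax argument, and we make no claim that they can be computed efficiently. They need not be sparse, and Lemma 1 shows that membership in the class cannot be required in general. We also do not know whether the factor 24 in Theorem 2 can be replaced by one.

## References

Aitchison, J. (1975). Goodness of prediction fit. *Biometrika* **62**, 547–554.

Barron, A. (1987). Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*. Springer, 85–91.

Bhattacharyya, A., Choo, D., Gajjala, R., Gayen, S. & Wang, Y. (2022). Learning sparse fixed-structure Gaussian Bayesian networks. In *Proceedings of AISTATS*.

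Cai, T., Liu, W. & Zhou, H. (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *Ann. Statist.* **44**, 455–488.

Catoni, O. (2004). *Statistical Learning Theory and Stochastic Optimization*. Springer.

Devroye, L., Mehrabian, A. & Reddad, T. (2020). The minimax learning rates of normal and Ising undirected graphical models. *Electron. J. Stat.* **14**, 2338–2361.

George, E., Liang, F. & Xu, X. (2006). Improved minimax predictive densities under Kullback–Leibler loss. *Ann. Statist.* **34**, 78–91.

Guo, D., Shamai, S. & Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* **51**, 1261–1282.

Komlós, J. (1967). A generalization of a problem of Steinhaus. *Acta Math. Acad. Sci. Hungar.* **18**, 217–229.

Le Priol, R., Kunstner, F., Scieur, D. & Lacoste-Julien, S. (2021). Convergence rates for the MAP of an exponential family and stochastic mirror descent – an open problem. *arXiv:2111.06826*.

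Rothman, A., Bickel, P., Levina, E. & Zhu, J. (2008). Sparse permutation invariant covariance estimation. *Electron. J. Stat.* **2**, 494–515.

Serre, D. (2018). Divergence-free positive symmetric tensors and fluid dynamics. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **35**, 1209–1234.

van de Geer, S. & Bühlmann, P. (2013). $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. *Ann. Statist.* **41**, 536–567.

Wong, W. & Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23**, 339–362.

Yang, Y. (2000). Mixing strategies for density estimation. *Ann. Statist.* **28**, 75–87.

Yang, Y. & Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27**, 1564–1599.

Yau, S.-T. (1978). On the Ricci curvature of a compact Kähler manifold and the complex Monge–Ampère equation, I. *Comm. Pure Appl. Math.* **31**, 339–411.

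Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* **34**, 2180–2210.

Zhuang, R. & Lederer, J. (2018). Maximum regularized likelihood estimators: a general prediction theory and applications. *Stat* **7**, e186.

## Appendix A. Proofs of the Main Results

We begin with three lemmas. Complex Gaussian distributions and Levi matrices are defined in Appendix C.

**Lemma A1 (trace inequality).** *Let $\varphi:\mathbb C^m\to\mathbb R$ be smooth with positive semi-definite Levi matrix $H$, and suppose that $\varphi(z)-\log(1+|z|^2)$ is bounded above. Then $\mathbb E\operatorname{tr}(\Gamma H(Z))\le1$ whenever $Z\sim\mathcal{CN}(a,\Gamma)$.*

*Proof.* We first bound the slope of the spherical means of $\varphi$ and then integrate by parts.

*Step 1: (Spherical means).* Put $\psi(w):=\varphi(a+\Gamma^{1/2}w)$. Its Levi matrix is $\Gamma^{1/2}H\Gamma^{1/2}$, so that $\operatorname{tr}(\Gamma H)=\Delta\psi/4\ge0$. Let $g(t)$ be the mean of $\psi$ over the sphere $|w|^2=t$.

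The restriction of $\psi$ to a complex line through the origin is subharmonic. Its circular means are therefore non-decreasing and convex in the logarithm of the radius. Averaging over the lines shows that $u\mapsto g(e^u)$ is non-decreasing and convex. The growth assumption gives $g(e^u)\le u+c$ for $u\ge0$ and some constant $c$. The slope of this convex function thus lies in $[0,1]$, that is,

$$
0\le t\,g'(t)\le1\qquad(t>0).
$$

*Step 2: (Integration by parts).* By the formula for the radial Laplacian in $\mathbb R^{2m}$, the mean of $\Delta\psi/4$ over the sphere $|w|^2=t$ is $tg''+mg'=t^{1-m}(t^mg')'$. For a standard complex Gaussian vector, $|w|^2$ has density $t^{m-1}e^{-t}/(m-1)!$. Hence,

$$
\mathbb E\operatorname{tr}(\Gamma H(Z))=\int_0^\infty\frac{(t^mg')'\,e^{-t}}{(m-1)!}\,dt\le\int_0^\infty\frac{t^mg'\,e^{-t}}{(m-1)!}\,dt\le1 .
$$

Here, Step 1 shows that the boundary term vanishes at infinity and is non-positive at zero. It also gives the last inequality. ∎

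**Lemma A2 (information inequality).** *Let $\theta=(a,\Gamma)$ be random with finitely many values, and let $Z\sim\mathcal{CN}(a,\Gamma)$ in $\mathbb C^m$ given $\theta$. Then $\bar\Gamma:=\mathbb E[\Gamma\mid Z]$ satisfies*

$$
\mathbb E\log\det\bar\Gamma-\mathbb E\log\det\Gamma\le I(\theta;Z).
$$

*Proof.* We construct a potential, derive the inequality up to a logarithmic remainder, and then remove the remainder.

*Step 1: (Potential).* Let $q$ be the marginal density of $Z$, and let $q_0$ be the density in Fact C1. Since $q$ is a finite mixture of Gaussian densities, $q/q_0$ is a Schwartz function.

Its extension by zero to $\mathbb{CP}^m$ is smooth. Indeed, near a point at infinity, there are local coordinates $(\zeta_1,\dots,\zeta_m)$ with $z=(1,\zeta_2,\dots,\zeta_m)/\zeta_1$, up to a permutation of the entries. The derivatives of this map grow only polynomially in $1/|\zeta_1|\le|z|$, so all derivatives of $q/q_0$ in these coordinates vanish rapidly as $\zeta_1\to0$.

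We can thus apply Fact C1 with $F:=(1+q/q_0)/2$. This gives a function $\varphi$ as in Lemma A1 whose Levi matrix is positive definite and satisfies

$$
\det H=\frac{\pi^m}{m!}\cdot\frac{q_0+q}2\ge\frac{\pi^m\,q}{2\cdot m!}.
$$

*Step 2: (Inequality with a remainder).* The eigenvalues of $m\bar\Gamma H(Z)$ are positive. Applying $\log x\le x-1$ to them and using Step 1, we find

$$
\log\det\bar\Gamma+\log q(Z)+m\log(\pi m)-\log(2\cdot m!)\le m\operatorname{tr}\big(\bar\Gamma H(Z)\big)-m .
$$

Lemma A1, applied conditionally on $\theta$, gives $\mathbb E\operatorname{tr}(\bar\Gamma H(Z))=\mathbb E\operatorname{tr}(\Gamma H(Z))\le1$. The right-hand side therefore has non-positive expectation. Moreover,

$$
-\mathbb E\log q(Z)=I(\theta;Z)+\mathbb E\log\det\Gamma+m\log(\pi e).
$$

Taking expectations and using $m!\le e\,m^{m+1/2}e^{-m}$ yields

$$
\mathbb E\log\det\bar\Gamma-\mathbb E\log\det\Gamma\le I(\theta;Z)+\log\frac{2\cdot m!\,e^m}{m^m}\le I(\theta;Z)+\log(2e\sqrt m).\tag{3}
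$$

*Step 3: (Tensorization).* Stack $M$ independent copies of $(\theta,Z)$. This is a model of the same form in dimension $Mm$, with block-diagonal covariance. The posterior mean is block-diagonal as well, and its blocks are the individual posterior means. Both the left-hand side of (3) and the mutual information are thus multiplied by $M$, while the remainder becomes $\log(2e\sqrt{Mm})$. Dividing by $M$ and letting $M\to\infty$ proves the claim. ∎

**Lemma A3 (from average to pointwise bounds).** *Let $\mathcal F$ be the family of all non-degenerate Gaussian distributions on $\mathbb R^p$, or of all centered ones. Fix a sample size and a function $b:\mathcal F\to[0,\infty]$. Suppose that for every finitely supported prior, some $\mathcal F$-valued estimator has an average Kullback–Leibler risk of at most the average of $b$. Then some $\mathcal F$-valued estimator has risk at most $b(P)$ at every $P\in\mathcal F$.*

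*Proof.* We can assume that $b$ is finite somewhere. We treat finitely many distributions first and then pass to two limits.

Describe estimators by the natural parameter $\eta$, which is $(\Sigma^{-1}\mu,\Sigma^{-1})$ or $\Sigma^{-1}$. Set the loss to infinity outside the natural parameter space. As a function of $\eta$, the loss is the log-partition function plus an affine function. It is thus convex and lower semi-continuous. Since it has a unique minimizer, it grows at least linearly in $|\eta|$.

*Step 1: (Finitely many distributions).* Choose $P_1,P_2,\dots$ such that the points $(P_j,b(P_j))$ form a dense subset of $\{(P,b(P)):b(P)<\infty\}$. This is possible because the latter is a subset of a Euclidean space.

Fix $l$, and consider the vectors in $\mathbb R^l$ that dominate the risks of some estimator at $P_1,\dots,P_l$. They form a non-empty convex set that is closed under increasing coordinates. If $(b(P_j))_{j\le l}$ were outside its closure, a strictly separating linear functional would have non-negative coefficients. After normalization, these would form a prior that violates the assumption. Hence, there is an estimator $\widehat\eta_l$ with risk at most $b(P_j)+1/l$ at $P_j$ for all $j\le l$.

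*Step 2: (Countably many distributions).* By the linear growth of the loss, the sequence $\widehat\eta_l$ is bounded in $L^1$ under $P_1$. Fact C2 gives a subsequence whose Cesàro means converge almost surely to some $\widehat\eta$. All members of $\mathcal F$ have the same null sets, so the convergence holds under each of them.

Fix $j$. Dropping the finitely many terms with $l<j$ does not change the limit. Convexity, lower semi-continuity, and Fatou's lemma then show that $\widehat\eta$ has risk at most $b(P_j)$ at $P_j$. In particular, $\widehat\eta$ lies in the natural parameter space outside a null set, on which we redefine it.

*Step 3: (All distributions).* The density of the data and the loss are continuous in $P$. By Fatou's lemma, the risk of $\widehat\eta$ is lower semi-continuous in $P$. The choice of the $P_j$ in Step 1 now extends the bound to all $P$. ∎

**Proof of Theorem 1.** We bound the Bayes risk first for two observations and then for the whole sample. Fix a finitely supported prior on $\Sigma$. Let $B_t$ be the smallest average risk attainable with $t$ observations, which is non-increasing in $t$.

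*Step 1: (Two observations).* Given $\Sigma$, the vector $Z:=(X_1+iX_2)/\sqrt2$ has distribution $\mathcal{CN}(0,\Sigma)$, and it carries the same information as $(X_1,X_2)$. The posterior mean $\bar\Sigma:=\mathbb E[\Sigma\mid X_1,X_2]$ belongs to $\mathcal S$ and satisfies $\mathbb E\operatorname{tr}(\bar\Sigma^{-1}\Sigma)=p$. Lemma A2 therefore gives (1), which reads

$$
2\,\mathbb EL(\Sigma,\bar\Sigma)\le I(\Sigma;X_1,X_2).\tag{4}
$$

*Step 2: (Chain rule).* Apply (4) with the posterior after $t$ observations in place of the prior, and average over these observations. This yields

$$
2B_{t+2}\le I(\Sigma;X_{t+1},X_{t+2}\mid X_1,\dots,X_t).
$$

Summing over $t=n,n+2,\dots,n+k-2$ and using monotonicity, we obtain

$$
kB_{n+k}\le I(\Sigma;X_{n+1},\dots,X_{n+k}\mid X_1,\dots,X_n)\le\mathbb EK(P_\Sigma^k,\widehat Q).\tag{5}
$$

The last inequality holds because the difference of its two sides is $\mathbb EK(\bar Q,\widehat Q)\ge0$, where $\bar Q:=\mathbb E[P_\Sigma^k\mid X_1,\dots,X_n]$.

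*Step 3: (Pointwise bound).* The Bayes risk $B_{n+k}$ is attained by the posterior mean. Lemma A3 with $b(P_\Sigma):=\mathbb E_\Sigma K(P_\Sigma^k,\widehat Q)/k$ thus completes the proof. ∎

**Proof of Proposition 1.** Predict with the centered Cauchy distribution of scale $|X_1|$. The risk of this rule does not depend on $\Sigma$, and it is finite because $\log|X_1|$ and $\log(X_1^2+X_2^2)$ are integrable. Hence $R_1^{\rm pred}(\mathcal S)<\infty$.

Next, we show that (4) is an equality for $p=1$. The sufficient statistic $T:=(X_1^2+X_2^2)/2$ is exponential with mean $\Sigma$. Let $f$ and $S$ be its marginal density and survival function under a finitely supported prior. Then $\bar\Sigma=S(T)/f(T)$. Since $S(T)$ is uniform, $\mathbb E\log S(T)=-1$. Also, $-\mathbb E\log f(T)=I(\Sigma;T)+\mathbb E\log\Sigma+1$. It follows that $2B_2=I(\Sigma;T)$.

For the uniform prior on $\{c,c^2,\dots,c^N\}$, this information tends to $\log N$ as $c\to\infty$. Since $N$ is arbitrary, $R_2^{\rm est}(\mathcal S)=\infty$.

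Finally, take $n=0$ and $k=2$, and let $\widehat Q$ be the marginal distribution of $(X_1,X_2)$ under a prior with two support points. The right-hand side of Theorem 1 then has average $I(\Sigma;T)/2=B_2>0$, and no estimator has a smaller average risk. ∎

**Proof of Theorem 2.** We estimate the covariance from two observations and the mean with the help of a third. Fix a finitely supported prior on $\theta=(\mu,\Sigma)$.

*Step 1: (Covariance).* Put $\bar\Sigma:=\mathbb E[\Sigma\mid X_1,X_2]$ and $\ell:=2L(\Sigma,\bar\Sigma)$. Lemma A2 with $a=(1+i)\mu/\sqrt2$ gives $\mathbb E\ell\le I(\theta;X_1,X_2)$.

*Step 2: (Removing large variances).* In this step and the next, we condition on $X_1,X_2$ and choose coordinates in which $\bar\Sigma$ is the identity $\mathrm I$. Let $D$ be the positive part of $\Sigma-2\mathrm I$. Since $(x-2)_+\le2(x-1-\log x)$ for $x>0$, we have $\operatorname{tr}D\le2\ell$.

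Generate $X_3$ in two stages: draw $\tilde\mu\sim\mathcal N(\mu,D)$, and then draw $X_3\sim\mathcal N(\tilde\mu,\tilde\Sigma)$, where $\tilde\Sigma:=\Sigma-D\preceq2\mathrm I$. Write $\tilde\theta:=(\tilde\mu,\tilde\Sigma)$. Comparing the conditional entropies of $X_3$ given $\theta$ and given $\tilde\theta$, we find

$$
I(\tilde\theta;X_3)=I(\theta;X_3)+\tfrac12\mathbb E\log\frac{\det\Sigma}{\det\tilde\Sigma}\le I(\theta;X_3)+\tfrac14\mathbb E\operatorname{tr}D .
$$

*Step 3: (Mean).* We use a change of measure as in Zhang (2006). Let $\tilde\theta'$ be a conditionally independent copy of $\tilde\theta$ given $X_3$. Write $f_{\tilde\theta}$ for the Gaussian density with parameter $\tilde\theta$, and put

$$
\delta:=\tilde\mu-\tilde\mu',\qquad U:=\tfrac12\log\frac{f_{\tilde\theta'}(X_3)}{f_{\tilde\theta}(X_3)}+\frac{|\delta|^2}{16}.
$$

The formula for the Hellinger affinity of two Gaussians gives

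$$
\int\sqrt{f_{\tilde\theta}f_{\tilde\theta'}}\le\exp\big(-\tfrac14\delta^\top(\tilde\Sigma+\tilde\Sigma')^{-1}\delta\big)\le\exp\big(-|\delta|^2/16\big).
$$

Thus, $e^U$ would have mean at most one if $\tilde\theta'$ were independent of $(\tilde\theta,X_3)$. The divergence of the actual joint distribution from that product distribution is $I(\tilde\theta;X_3)$. The Donsker–Varadhan inequality therefore yields $\mathbb EU\le I(\tilde\theta;X_3)$. The logarithmic term in $U$ has mean zero by symmetry, so $\mathbb E|\delta|^2\le16I(\tilde\theta;X_3)$.

Put $\widehat\mu:=\mathbb E[\tilde\mu\mid X_3]$. Then $\mathbb E|\widehat\mu-\tilde\mu|^2=\mathbb E|\delta|^2/2$, and Step 2 gives

$$
\mathbb E|\widehat\mu-\mu|^2\le16I(\tilde\theta;X_3)+2\,\mathbb E\operatorname{tr}D\le16I(\theta;X_3)+12\,\mathbb E\ell .
$$

*Step 4: (Conclusion).* In the coordinates of Step 2, the loss of $\mathcal N(\widehat\mu,\bar\Sigma)$ is $(\ell+|\widehat\mu-\mu|^2)/2$. Averaging over $X_1,X_2$ bounds its average risk by

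$$
\tfrac{13}2I(\theta;X_1,X_2)+8I(\theta;X_3\mid X_1,X_2)\le8I(\theta;X_1,X_2,X_3).
$$

We sum over $k/3$ consecutive triples as in (5). This bounds the Bayes risk after $n+k$ observations by $24\,\mathbb EK(P^k,\widehat Q)/k$. The Bayes risk is attained by matching the first two moments of the posterior predictive distribution, so Lemma A3 applies. ∎

## Appendix B. Proofs of the Example Results

**Proof of Lemma 1.** Take $p=N$ and $\Lambda:=(N/2)^{2/n}$. Let $\Sigma_j$ be the identity with its $j$th diagonal entry replaced by $1/\Lambda$. For $i\ne j$, we have $L(\Sigma_j,\Sigma_i)=(\Lambda+\Lambda^{-1}-2)/2$.

The density of $P_{\Sigma_j}^n$ with respect to $P_{\mathrm I}^n$ is at most $\Lambda^{n/2}=N/2$. Hence,

$$
\frac1N\sum_jP^n_{\Sigma_j}(\widehat\Sigma=\Sigma_j)\le\frac12\sum_jP^n_{\mathrm I}(\widehat\Sigma=\Sigma_j)=\frac12 .
$$

The average risk is therefore at least $(\Lambda-2)/4$. ∎

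**Proof of Lemma 2(i).** We use one observation to fix the scales, and we apply Corollary 2 to a grid of rescaled matrices.

*Step 1: (Scales).* Let $W$ be the diagonal matrix with entries $|X_{1i}|$, and put $A:=W^{-1}\Sigma W^{-1}$. The variables $g_i:=X_{1i}/\sqrt{\Sigma_{ii}}$ are standard normal. The eigenvalues of the correlation matrix lie in $[1/\kappa,\kappa]$, where $\kappa=\kappa(\Sigma)$. The eigenvalues of $A$ and $A^{-1}$ thus lie in $[1/\Lambda,\Lambda]$, where

$$
\Lambda:=\kappa\max_i\max\{g_i^2,g_i^{-2}\}.
$$

Jensen's inequality gives

$$
\mathbb E\log\Lambda\le\log\kappa+4\log\sum_i\mathbb E\big(|g_i|^{1/2}+|g_i|^{-1/2}\big)\le\log\kappa+4\log(3p).
$$

*Step 2: (Candidates).* For integers $l\ge1$ and $s\ge0$, let $\mathcal B_{l,s}$ consist of the positive definite matrices with entries in $2^{-l}\mathbb Z\cap[-2^l,2^l]$ and at most $s$ non-zero entries above the diagonal. Then

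$$
|\mathcal B_{l,s}|\le p^{2s}\,2^{(2l+2)(p+s)} .
$$

Each $B\in\mathcal B_{l,s}$ gives two candidates, $WBW$ and $WB^{-1}W$. Each of them receives the weight $2^{-l-s-2}/|\mathcal B_{l,s}|$. The weights sum to one, and their negative logarithms are at most $C(p+s)(l+\log p)$.

*Step 3: (Approximation).* Let $A'\in\{A,A^{-1}\}$ have $s=s(\Sigma)$ non-zero entries above the diagonal. Let $l$ be the smallest positive integer with $2^l\ge\Lambda p\sqrt n$. Round the entries of $A'$ to the nearest multiples of $2^{-l}$, and call the result $B$. Then

$$
\big\|A'^{-1/2}(B-A')A'^{-1/2}\big\|_F\le\Lambda p\,2^{-l-1}\le\frac1{2\sqrt n}<\frac13,
$$

so that $B\in\mathcal B_{l,s}$. Let $e_i$ be the eigenvalues of the matrix inside the norm. The matching candidate has loss $\frac12\sum_i\{x_i-\log(1+x_i)\}$, where $x_i=e_i$ if $A'=A^{-1}$ and $x_i=-e_i/(1+e_i)$ if $A'=A$. In both cases, $|x_i|\le\frac32|e_i|\le\frac12$. Since $x-\log(1+x)\le x^2$ on this range, the loss is at most $1/n$.

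Apply Corollary 2 with the largest even $k\le n-1$, which satisfies $k\ge n/2$. Step 1 gives $\mathbb El\le C\log(\kappa pn)$, and the claim follows. ∎

**Proof of Lemma 2(ii).** We construct a prior on $\mathcal C$ and bound its Bayes risk from below.

*Step 1: (Prior).* Put $J:=\lfloor s/(4n)\rfloor$ and $\sigma^2:=2p^2/\kappa\le1$. The assumptions give $s/(8n)\le J\le p/4$ and $n\le p/4$.

Let the first $2n$ coordinates form a standard normal vector $z$. Let the next $J$ coordinates be $Bz+\sigma\xi$, where $\xi$ is standard normal and independent of $z$. The remaining coordinates are independent standard normal variables. Under the prior, the rows $b_i$ of $B$ are independent and uniform on the unit sphere of $\mathbb R^{2n}$.

The precision matrix has at most $2n^2+2nJ\le s$ non-zero entries above the diagonal. Since $\|B\|_{\rm op}\le\sqrt J$, the smallest eigenvalue of $\Sigma$ is at least $\sigma^2/(1+\sqrt J)^2\ge\sigma^2/p$. All variances are at most two, so the eigenvalues of the correlation matrix lie in $[\sigma^2/(2p),p]$. The prior is thus supported on $\mathcal C$.

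*Step 2: (Bayes risk).* The Bayes estimator is the posterior mean $\bar\Sigma$, and its average risk is $\frac12\mathbb E\log(\det\bar\Sigma/\det\Sigma)$. The rows of $B$ remain independent under the posterior. Let $v_i\in[0,1]$ be the trace of the posterior covariance of $b_i$. Taking Schur complements gives

$$
\det\Sigma=\sigma^{2J},\qquad\det\bar\Sigma=\prod_i(\sigma^2+v_i).
$$

Let $\Pi$ be the projection onto the orthogonal complement of the $n$ observed vectors $z$. The posterior of $b_i$ is invariant under $b\mapsto b-2\Pi b$, so $\Pi b_i$ has posterior mean zero. Hence $\mathbb Ev_i\ge\mathbb E|\Pi b_i|^2=1/2$.

By concavity, $\log(1+v/\sigma^2)\ge v\log(1+1/\sigma^2)$ for $v\in[0,1]$. The Bayes risk is therefore at least $(J/4)\log(1/\sigma^2)$, which gives the claim. ∎

**Proof of Lemma 3.** We fit every graph on the first $\nu:=n/2$ observations and aggregate on the others.

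*Step 1: (One graph).* Fix $G$, and let $P_G$ be the product of the true conditional distributions of the nodes given their parents. Let $Q$ be any distribution that factorizes according to $G$. Then $K(P_\Sigma,Q)$ equals $K(P_\Sigma,P_G)$ plus the sum over the nodes of the expected divergences between the true conditionals and those of $Q$. In particular, $K(P_\Sigma,P_G)=\inf_{\Sigma'\in\mathcal C_G}L(\Sigma,\Sigma')$.

Consider a node with $r\le\nu/2-2$ parents, whose covariance matrix is $V$. By joint normality, the node follows a Gaussian linear regression on its parents, with coefficients $\beta$ and noise variance $\tau$. Let $\widehat\beta$ be the least-squares estimator and $\mathrm{RSS}$ the residual sum of squares. Put

$$
\widehat\tau:=\frac{(\nu-1)\,\mathrm{RSS}}{(\nu-r-1)(\nu-r-2)}.
$$

The divergence between the true and the fitted conditional, averaged over the parents, is

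$$
\frac12\Big(\log\frac{\widehat\tau}\tau+\frac{\tau+(\widehat\beta-\beta)^\top V(\widehat\beta-\beta)}{\widehat\tau}-1\Big).
$$

The variable $\mathrm{RSS}/\tau\sim\chi^2_{\nu-r}$ is independent of $\widehat\beta$. The mean of the inverse Wishart distribution gives $\mathbb E(\widehat\beta-\beta)^\top V(\widehat\beta-\beta)=\tau r/(\nu-r-1)$. The middle term thus has mean one. By Jensen's inequality, the expected divergence is at most

$$
\frac12\log\frac{(\nu-1)(\nu-r)}{(\nu-r-1)(\nu-r-2)}\le\frac{r+2}{2(\nu-r-2)}\le\frac{r+2}\nu .
$$

Summing over the nodes shows that the fitted network has risk at most $K(P_\Sigma,P_G)+(2s_G+4p)/n$.

*Step 2: (Aggregation).* There are at most $p^{2s}$ graphs with $s$ edges, so the weights $w_G:=2^{-s_G-1}p^{-2s_G}$ sum to at most one. Corollary 2 with $k=n/2$ adds at most $(2s_G+2+4s_G\log p)/n$ to the bound of Step 1. This gives the claim. ∎

## Appendix C. Notation and Quoted Results

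For $a\in\mathbb C^m$ and a Hermitian positive definite matrix $\Gamma$, the complex Gaussian distribution $\mathcal{CN}(a,\Gamma)$ has Lebesgue density

$$
\pi^{-m}(\det\Gamma)^{-1}\exp\big(-(z-a)^*\Gamma^{-1}(z-a)\big)
$$

and differential entropy $\log\det\Gamma+m\log(\pi e)$.

The *Levi matrix* of a smooth function $\varphi:\mathbb C^m\to\mathbb R$ is the Hermitian matrix $H$ with entries $H_{ij}=\partial^2\varphi/\partial\bar z_i\partial z_j$. Its trace is $\Delta\varphi/4$, where $\Delta$ is the Laplacian on $\mathbb R^{2m}$. The Levi matrix of $w\mapsto\varphi(a+Aw)$ is $A^*HA$.

We regard $\mathbb C^m$ as the standard affine chart of the complex projective space $\mathbb{CP}^m$. The first fact is Yau's theorem for $\mathbb{CP}^m$ with the Fubini–Study metric, written in this chart.

**Fact C1 (Yau, 1978).** *Let $q_0(z):=m!\,\pi^{-m}(1+|z|^2)^{-m-1}$, which is a probability density on $\mathbb C^m$. Let $F$ be a smooth, strictly positive function on $\mathbb{CP}^m$ with $\int_{\mathbb C^m}Fq_0=1$. There is a smooth, and hence bounded, function $v:\mathbb{CP}^m\to\mathbb R$ such that the Levi matrix $H$ of $\log(1+|z|^2)+v(z)$ is positive definite and satisfies*

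$$
\det H(z)=F(z)\,(1+|z|^2)^{-m-1}\qquad(z\in\mathbb C^m).
$$

**Fact C2 (Komlós, 1967).** *Every sequence of random vectors in a Euclidean space that is bounded in $L^1$ has a subsequence whose Cesàro means converge almost surely to a finite limit.*
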